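# THE PRICE OF AFFINE INVARIANCE FOR MONOTONE STATIONARY POINT PROBLEMS ON POLYTOPES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $f$ be a monotone function on an $n$-dimensional polytope $C$. Suppose that in some Euclidean norm the Lipschitz constant of $f$ times the squared diameter of $C$ is at most $\Lambda$. If this norm is known, $N$ function evaluations yield a stationary point with error $O(\Lambda/N)$. We show that a deterministic algorithm which knows only $C$ and $\Lambda$ can attain $O(\sqrt n\,\Lambda/N)$. For deterministic algorithms on worst-case polytopes, the coefficient $\sqrt n$ is optimal up to a logarithmic factor. The same holds for the rate $\Lambda/N^2$ of accelerated concave maximization. We also treat monotone functions whose Jacobian is bounded and Lipschitz in the norm defined by $C$ itself. On every polytope, a fixed relative accuracy is then reached with $O(n^{2/3})$ evaluations. For a small enough fixed accuracy, deterministic algorithms need $\Omega(\sqrt{n/\log n})$ evaluations on some polytopes. All bounds count function evaluations only.

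**Key words:** stationary point, variational inequality, restart algorithm, affine invariance, function evaluations, lower bound

## 1. INTRODUCTION

Let $C$ be an $n$-dimensional polytope in $R^n$ and let $f:C\to R^n$ be continuous. A point $x\in C$ is stationary if the gap

$$G(x)=\max_{z\in C} f(x)\cdot(z-x) \tag{1.1}$$

is zero. Talman and Yamamoto [20] approximate such a point by following the stationary points of a piecewise linear model of $f$ on the expanding set $(1-t)v+tC$. They then restart from the point found. Their method uses only values of $f$, applies to general polytopes and requires no choice of norm. It works with simplices of varying dimension, so it may stop before it has evaluated $f$ at $n+1$ points. No quantitative bound on the number of evaluations is given.

Such bounds are classical once a norm is supplied. Call $f$ *monotone* if $(f(x)-f(y))\cdot(x-y)\le0$ on $C$, the sign that fits (1.1). Write $K=C-C$ and $|h|_Q^2=h\cdot Qh$. Let $\mathcal E(\Lambda)$ be the class of monotone $f$ for which some symmetric positive semidefinite $Q$ satisfies

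$$|h|_Q^2\le\Lambda\quad\text{for } h\in K, \tag{1.2}$$

$$(f(x)-f(y))\cdot h\le |x-y|_Q\,|h|_Q\quad\text{for } x,y\in C,\ h\in R^n. \tag{1.3}$$

When $Q$ is known, $N$ evaluations give an error $O(\Lambda/N)$; see [17] and Lemma 3.1 below. When moreover $f$ is the gradient of a concave function, they give the maximum to within $O(\Lambda/N^2)$ [19].

The class $\mathcal E(\Lambda)$ does not depend on the coordinates, so one may ask what can be achieved without knowing $Q$. The general bounds known to us are the following.

- Replacing $Q$ by the John ellipsoid of $K$ loses a factor $n$ in both rates.
- Cutting plane methods [18] have bounds at least linear in $n$.
- For gradients, the Frank–Wolfe method gives $O(\Lambda/N)$ [11], without acceleration.

Doikov and Nesterov [8] obtain faster affine-invariant rates for optimization from higher derivatives, working on the same sets $(1-t)v+tC$. The methods of d'Aspremont, Guzmán and Jaggi [2] depend on a regularity constant of $C$, which can be of order $n$. The lower bounds of Guzmán and Nemirovski [9] concern a norm that is given in advance. For matrix games on simplices, the dependence on the dimension at fixed accuracy is only logarithmic [17, 21].

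In this paper we determine the cost of not knowing $Q$ up to a logarithmic factor. An *algorithm* is given $C$ and the constant of the class. It evaluates $f$ at no more than $N$ adaptively chosen points of $C$ and returns a point of $C$. All other computation is free. Algorithms are deterministic unless stated otherwise.

Let $\pi_n$ be the infimum of the numbers $p$ such that, for every $n$-dimensional polytope and every $N\ge1$, some algorithm guarantees $G\le p\Lambda/N$ on $\mathcal E(\Lambda)$. Define $\pi_n'$ likewise for gradients $f=\nabla\varphi$ in $\mathcal E(\Lambda)$ and the guarantee $\max_C\varphi-\varphi(x)\le p\Lambda/N^2$. Our main result is that, for an absolute constant $c>0$ and all large $n$,

$$c\,\frac{\sqrt n}{\log n}\le\pi_n\le24\sqrt n,\qquad c\sqrt{\frac n{\log n}}\le\pi_n'\le768\sqrt n. \tag{1.4}$$

The lower bounds hold already for affine functions. For affine functions with a skew-symmetric matrix we also find the dependence on $N$. In the range $\sqrt n\le N\le cn/\log n$, the optimal worst-case gap is $n\Lambda/N^2$ up to a factor $O(\log n)$.

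We further consider a class defined without any ellipsoid. Let $\mathcal S(L)$ consist of the continuously differentiable monotone $f$ whose Jacobian $J$ satisfies, for $h,h'\in K$ and $x,y\in C$,

$$|h\cdot J(x)h'|\le L,\qquad |h\cdot(J(x)-J(y))h'|\le sL\quad\text{if } x-y\in sK,\ s\ge0. \tag{1.5}$$

For $\varepsilon\le L$ we reach $G\le\varepsilon$ with $O((nL/\varepsilon)^{2/3})$ evaluations on every polytope. For fixed $\varepsilon/L$ and large $n$, this is fewer than the number of vertices of one full-dimensional simplex. On some polytopes $\Omega(\sqrt{n/\log n})$ evaluations are necessary when $\varepsilon/L$ is a small constant. For this class we do not determine the exponent between $1/2$ and $2/3$.

Several tools come from earlier work.

- The gap is a Lyapunov function of the best response dynamics [10]. Our restart step is a discrete form of this fact, related to the averaging scheme of [6].
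- Kunstner et al. [15] use failed steps as cuts in a space of diagonal preconditioners, at a loss of order $\sqrt n$. We use cuts on full matrices and count them with the potential of Byrd and Nocedal [5].
- Learning a Jacobian from failed steps is due to Jiang and Mokhtari [13] and to Karmarkar, O'Carroll and Sidford [14]. For bilinear games, Section 4 is essentially the method of [14] combined with John's theorem.
- The lower bound combines the classical chain functions and resisting oracle (see [16]) with a random polytope modelled on the trees of James [12].

Section 2 collects two facts about ellipsoids. Section 3 gives the restart step and the upper bounds in (1.4). Section 4 adds an estimate of the Jacobian to the restart step. Section 5 constructs the hard polytopes and proves the lower bounds. Section 6 discusses randomization and the limits of the results.

## 2. PRELIMINARIES

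We write $|\cdot|$ for the standard Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,W\rangle=\operatorname{tr}(XW)$ for symmetric matrices.

The substitution $x\to Tx$, $f\to T^{-\top}f$ preserves the gap and both classes. In Sections 2 to 4 we may therefore assume that the ellipsoid of least volume containing $K$ is the unit ball. By John's theorem [3] there are unit vectors $h_i\in K$ and weights $\gamma_i>0$ with

$$\sum_i\gamma_ih_ih_i^\top=I,\qquad\sum_i\gamma_i=n. \tag{2.1}$$

**Lemma 2.1.** If $Q$ satisfies (1.2), then $\operatorname{tr}Q\le n\Lambda$. If $|h\cdot Mh'|\le L$ for all $h,h'\in K$, then $\|M\|_F\le nL$.

*Proof.* By (2.1), $\operatorname{tr}Q=\sum_i\gamma_i|h_i|_Q^2$ and $\|M\|_F^2=\sum_{i,j}\gamma_i\gamma_j(h_i\cdot Mh_j)^2$. □

We next describe how the unknown norm is estimated. Put $\lambda=\sqrt n\,\Lambda$. Let $\mathcal H$ be the compact convex set of matrices $\lambda I+Q'$, where $Q'$ is positive semidefinite and satisfies (1.2). For $H,H'\in\mathcal H$ and $h\in K$,

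$$|h|_H^2\le2\sqrt n\,\Lambda,\qquad\bigl|\,|h|_H^2-|h|_{H'}^2\bigr|\le\Lambda. \tag{2.2}$$

For $f\in\mathcal E(\Lambda)$, the set $\mathcal H$ contains $H^*=\lambda I+Q$, where $Q$ is the unknown matrix of (1.3). Let

$$\Delta(X,H)=\operatorname{tr}(H^{-1}X)-\log\det(H^{-1}X)-n$$

be the Bregman divergence of $-\log\det$. We start with $H=\lambda I$. A *cut* is a nonzero positive semidefinite $W$ with $\langle H^*,W\rangle\ge2\langle H,W\rangle$. Given a cut, we *update* $H$ by replacing it with the minimizer $H^+$ of $\Delta(X,H)$ over

$$\{X\in\mathcal H\mid\langle X,W\rangle\ge2\langle H,W\rangle\}. \tag{2.3}$$

**Lemma 2.2.** There are at most $4\sqrt n$ updates.

*Proof.* The convex set (2.3) contains $H^*$. The optimality condition for $H^+$ therefore gives

$$\Delta(H^*,H^+)\le\Delta(H^*,H)-\Delta(H^+,H).$$

The number $\Delta(H^+,H)$ is the sum of the nonnegative terms $s-\log s-1$ over the eigenvalues $s$ of $H^{-1}H^+$. By (2.3) one eigenvalue is at least 2, so $\Delta(H^+,H)\ge1-\log2>1/4$. Initially $\Delta(H^*,\lambda I)\le\operatorname{tr}Q/\lambda\le\sqrt n$ by Lemma 2.1. □

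## 3. THE RESTART ALGORITHM FOR AN UNKNOWN NORM

Fix an interior point $v^0$ of $C$. For $\alpha\ge0$, $v\in C$ and a positive definite matrix $P$, define

$$V(\alpha,v,P)=\max_{z\in C}\ \bigl[\alpha f(v)\cdot(z-v)-\tfrac12|z-v^0|_P^2\bigr]. \tag{3.1}$$

Then $V(0,v,P)=0$ and

$$\alpha G(v)\le V(\alpha,v,P)+\tfrac12\max_{h\in K}|h|_P^2. \tag{3.2}$$

Suppose we are also given $\beta>0$ and a square matrix $B$. Put $t=\beta/(\alpha+\beta)$. A *trial* from $v$ consists of three steps.

1. Let $u$ be the maximizer in (3.1). Evaluate $f$ at $y=(1-t)v+tu$.
2. Find a stationary point $w$ on $C$ of the affine function
$$z\mapsto(\alpha+\beta)f(y)+\beta B(z-u)-P(z-v^0).$$
3. Evaluate $f$ at $x=(1-t)v+tw$. Let $u^+$ be the maximizer defining $V(\alpha+\beta,x,P)$.

Thus $x$ is a stationary point of an affine model on $(1-t)v+tC$. Such a point exists whether or not the model is monotone [20], and finding it requires no evaluation of $f$. Each trial costs two evaluations and produces the vectors

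$$a=w-u,\qquad b=u^+-w,\qquad e=\frac{f(x)-f(y)}t-Ba.$$

Note that $x-y=ta$.

**Lemma 3.1.** If $f$ is monotone, then

$$V(\alpha+\beta,x,P)\le V(\alpha,v,P)+\beta\,e\cdot b-\tfrac12|a|_P^2-\tfrac12|b|_P^2.$$

*Proof.* Put $g=(\alpha+\beta)f(y)+\beta Ba$, so that $(\alpha+\beta)f(x)=g+\beta e$. Step 2 gives $(g-P(w-v^0))\cdot b\le0$. We substitute $u^+=w+b$ and use $(\alpha+\beta)(w-x)=\alpha(w-v)$ to obtain

$$V(\alpha+\beta,x,P)\le\alpha f(x)\cdot(w-v)-\tfrac12|w-v^0|_P^2+\beta\,e\cdot b-\tfrac12|b|_P^2.$$

Since $x-v=t(w-v)$, monotonicity gives $f(x)\cdot(w-v)\le f(v)\cdot(w-v)$. Finally, $u$ maximizes the concave quadratic in (3.1) over $C$, so

$$\alpha f(v)\cdot(w-v)-\tfrac12|w-v^0|_P^2\le V(\alpha,v,P)-\tfrac12|a|_P^2.\qquad\square$$

We *accept* a trial if

$$\beta\,e\cdot b\le\tfrac12|a|_P^2+\tfrac12|b|_P^2. \tag{3.3}$$

In that case we restart with $(\alpha+\beta,x)$ in place of $(\alpha,v)$, and $V$ does not increase. Otherwise we *reject* the trial and keep $(\alpha,v)$. In a rejected trial both $a$ and $b$ are nonzero. We always start from $(0,v^0)$, and we write $v^k$ for the point reached after $k$ accepted trials.

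The algorithm for $\mathcal E(\Lambda)$ uses $\beta=1$, $B=0$ and $P=2H$. After a rejected trial it updates $H$ with $W=aa^\top+bb^\top$.

**Theorem 3.2.** Let $f\in\mathcal E(\Lambda)$ and $k\ge1$. The algorithm reaches $v^k$ within $2k+8\sqrt n$ evaluations, and

$$G(v^k)\le6\sqrt n\,\Lambda/k.$$

Moreover, $\pi_n\le24\sqrt n$.

*Proof.* In a rejected trial, (1.3) gives

$$\langle H,W\rangle<e\cdot b\le|a|_Q|b|_Q\le\tfrac12\langle H^*,W\rangle.$$

Hence $W$ is a cut, and by Lemma 2.2 at most $4\sqrt n$ trials are rejected. By (2.2) each update raises $V$ by at most $\Lambda$, so $V\le4\sqrt n\,\Lambda$ throughout. Now (3.2) with $\alpha=k$ gives the bound on $G(v^k)$.

If $N\ge20\sqrt n$, take $k=\lfloor N/2-4\sqrt n\rfloor\ge N/4$. If $N<20\sqrt n$, return a maximizer $x$ of $f(v^0)\cdot z$ over $C$. Then

$$G(x)\le\max_{z\in C}(f(x)-f(v^0))\cdot(z-x)\le\Lambda\le20\sqrt n\,\Lambda/N.\qquad\square$$

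For gradients we combine the same updates with Nesterov's estimate functions [19].

**Theorem 3.3.** Let $f=\nabla\varphi\in\mathcal E(\Lambda)$ and $k\ge1$. With $2k+8\sqrt n$ evaluations of $f$ one can find $v^k\in C$ such that

$$\max_C\varphi-\varphi(v^k)\le48\sqrt n\,\Lambda/k^2.$$

Moreover, $\pi_n'\le768\sqrt n$.

*Proof.* The function $\varphi$ is concave. After $i$ accepted steps put $\alpha=i(i+1)/4$, $\beta=(i+1)/2$ and $t=\beta/(\alpha+\beta)$. Then $\beta t\le1$. We maintain a point $v$ and an affine function $\ell\ge\alpha\varphi$, initially $v^0$ and $0$. Let

$$V'=\max_{z\in C}\bigl[\ell(z)-2|z-v^0|_H^2\bigr]-\alpha\varphi(v),$$

and let $u$ be the maximizer. Put $y=(1-t)v+tu$ and

$$\ell^+(z)=\ell(z)+\beta[\varphi(y)+f(y)\cdot(z-y)].$$

Let $w$ be the maximizer when $\ell^+$ replaces $\ell$. Put $x=(1-t)v+tw$, $a=w-u$ and $e=(f(x)-f(y))/t$. These vectors do not depend on the constant terms of $\ell$ and $\ell^+$, so no value of $\varphi$ is needed.

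The optimality of $u$ and two applications of concavity give

$$\begin{aligned}\ell^+(w)-2|w-v^0|_H^2&\le V'-2|a|_H^2+\alpha\varphi(v)+\beta[\varphi(y)+f(y)\cdot(w-y)]\\&\le V'-2|a|_H^2+(\alpha+\beta)[\varphi(y)+f(y)\cdot(x-y)]\\&\le V'-2|a|_H^2+(\alpha+\beta)\varphi(x)-\beta t\,e\cdot a.\end{aligned}$$

If $-e\cdot a\le2|a|_H^2$, we accept $(\alpha+\beta,x,\ell^+)$, and $V'$ does not increase. Otherwise $2|a|_H^2<-e\cdot a\le|a|_Q^2$. Then $aa^\top$ is a cut and we update $H$, which raises $V'$ by at most $2\Lambda$.

Hence $V'\le8\sqrt n\,\Lambda$ throughout. By $\ell\ge\alpha\varphi$ and (2.2), we get $\alpha(\max_C\varphi-\varphi(v))\le12\sqrt n\,\Lambda$. This proves the first assertion.

For $N\ge20\sqrt n$ take $k\ge N/4$ as before. For smaller $N$, the Frank–Wolfe method has error at most $2\Lambda/(N+2)$ [11, Theorem 1], because the curvature constant of $-\varphi$ is at most $\Lambda$. This error is below $40\sqrt n\,\Lambda/N^2$. □

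## 4. RESTARTS WITH AN ESTIMATED JACOBIAN

In this section $P$ is a multiple of the identity, and rejected trials are used to improve $B$.

Let $f\in\mathcal S(L)$ and put $F=nL$. Start with $B=0$. After $i$ accepted trials use

$$\alpha=\frac{i(i+1)}2,\qquad\beta=i+1,\qquad t=\frac2{i+2},\qquad P=6F\sqrt{i+1}\;I.$$

After a rejected trial, form Broyden's update $B+ea^\top/|a|^2$ [4]. Replace $B$ by the projection of this matrix onto the ball $\|B\|_F\le F$.

**Theorem 4.1.** Let $f\in\mathcal S(L)$ and $k\ge1$. The algorithm reaches $v^k$ within $4k$ evaluations, and

$$G(v^k)\le6nL/k^{3/2}.$$

*Proof.* Enlarging $P$ does not increase $V$, so $V\le0$ throughout. The $k$-th accepted trial uses $P=6F\sqrt k\,I$. Thus (3.2) gives $\tfrac12k(k+1)G(v^k)\le3F\sqrt k$, which implies the stated bound.

To count rejections, consider $Z=(i+1)\|J(v)-B\|_F^2$. By Lemma 2.1 all Jacobians have Frobenius norm at most $F$, and

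$$\|J(z)-J(v)\|_F\le tF\quad\text{for } z\in(1-t)v+tC. \tag{4.1}$$

Any matrices $M,M',B$ of Frobenius norm at most $F$ satisfy

$$\bigl|\,\|M-B\|_F^2-\|M'-B\|_F^2\bigr|\le4F\|M-M'\|_F. \tag{4.2}$$

An accepted trial therefore raises $Z$ by at most $4F^2+4(i+1)tF^2\le12F^2$.

In a rejected trial, let $M$ be the average of $J$ over the segment from $y$ to $x$. Then $e=(M-B)a$. The failure of (3.3) implies $|e|>6F|a|/\sqrt{i+1}$. Broyden's update replaces $M-B$ by $(M-B)(I-aa^\top/|a|^2)$, and so lowers $\|M-B\|_F^2$ by $|e|^2/|a|^2$. The projection does not increase the distance to $M$.

By (4.1), $\|M-J(v)\|_F\le tF$. Applying (4.2) before and after the update, we see that $Z$ falls by at least

$$36F^2-8(i+1)tF^2\ge20F^2.$$

Since $Z\ge0$ and initially $Z\le F^2$, fewer than $k$ rejections precede the $k$-th acceptance. □

Now let $f(x)=q+Ax$ with $A^\top=-A$. We call such a function *skew*. Bilinear zero-sum games on pairs of polytopes are of this form.

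**Theorem 4.2.** If $f\in\mathcal E(\Lambda)$ is skew and $k\ge1$, then $6k$ evaluations suffice to find a point with gap at most $n\Lambda/(2k^2)$.

*Proof.* Use $\beta=1$ and $P=\mu I$ with $\mu=n\Lambda/k$. We maintain a subspace $U$ on which $A$ is known, initially $\{0\}$. Let $\Pi$ be the orthogonal projection onto $U^\perp$. The matrix $B=A-\Pi A\Pi$ is known by skew-symmetry, and with this choice $e=\Pi A\Pi a$.

After a rejected trial, $\Pi a$ and $\Pi b$ are nonzero. Let $p$ and $p'$ be the corresponding unit vectors. The failure of (3.3) gives

$$\mu<p'\cdot Ap\le|p|_Q|p'|_Q.$$

So one of them has squared $Q$-norm greater than $\mu$. Add both to $U$. This costs two evaluations near $v^0$, since $f(v^0)$ was found in the first trial.

Vectors from different rejections are orthogonal. Hence there are fewer than $\operatorname{tr}Q/\mu\le k$ rejections, and $v^k$ is reached within $6k$ evaluations. Since $V\le0$, (3.2) gives $kG(v^k)\le\mu/2$. □

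## 5. CONSTRUCTION OF HARD POLYTOPES

We no longer assume the normalization of Section 2. Let $k=N+1\ge2$ and $n\ge3$, and suppose that

$$\theta=\sqrt{\frac{k\log n}n}\le\frac1{200}.$$

We consider words over the alphabet $\{1,\dots,n\}$ and write $\omega|j$ for the prefix of $\omega$ of length $j$.

**Lemma 5.1.** There are unit vectors $g_s\in R^n$, indexed by the nonempty words $s$ of length at most $k$, with the following properties.

(i) For each word $s$ of length less than $k$, the vectors $g_{s1},\dots,g_{sn}$ form an orthonormal basis.

(ii) For any words $\omega,\omega'$ of length $k$, consider the $g_s$ with $s$ a nonempty prefix of $\omega$ or of $\omega'$. Their Gram matrix is within $75\theta$ of $I$ in the spectral norm.

*Proof.* Choose the bases in (i) independently and uniformly at random.

The singular values of an $n\times m$ standard Gaussian matrix lie within $\sqrt m+\tau$ of $\sqrt n$ with probability at least $1-2\exp(-\tau^2/2)$ [7, Theorem II.13]. Take $m\le2k$ and $\tau^2=8k\log n$. The singular values, and hence the column lengths, then lie in $\sqrt n\,[1-5\theta,1+5\theta]$. Normalizing the columns shows that $m$ independent uniform unit vectors have a Gram matrix within $25\theta$ of $I$, except with probability $2n^{-4k}$.

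If $\omega=\omega'$, the vectors in (ii) are independent. Otherwise exactly two of them belong to a common basis, and these two are orthogonal. Let $E$ be the Gram matrix minus $I$. Obtain $E_1$, $E_2$ and $E_{12}$ by setting to zero the row and column of the first of these two vectors, of the second, and of both. Then $E=E_1+E_2-E_{12}$, and each term comes from an independent family.

The total probability of failure is at most $6n^{2k}n^{-4k}<1$. □

Fix such vectors, and fix a polytope $D$ that lies between the balls of radius 1 and 2 about the origin. Define

$$r=78\theta\sqrt k,\qquad z_\omega=\sum_{j=1}^kg_{\omega|j},\qquad C=\operatorname{conv}\{z_\omega\mid\omega\text{ has length }k\}+2rD. \tag{5.1}$$

Then $C$ is an $n$-dimensional polytope, $|z_\omega|^2\le2k$, and $r^2=O(k^2\log n/n)$.

The hard function will depend on one word $\omega$, whose letters are chosen while the algorithm runs. Its $j$-th direction must be exactly orthogonal to the first $j$ queries. The next lemma shows that the corrections needed for this can be kept small jointly. The proof uses the matrix exponential method of [1].

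**Lemma 5.2.** Let points $x^1,\dots,x^k$ be presented one at a time, possibly adaptively. After seeing $x^j$ one can choose the $j$-th letter of $\omega$ and a vector $p_j$ so that $\xi_j=g_{\omega|j}-p_j$ satisfies

$$\xi_j\cdot x^i=0\ \text{ for } i\le j,\qquad\text{and}\qquad\sum_{j=1}^kp_jp_j^\top\preceq4\theta^2I. \tag{5.2}$$

*Proof.* Let $R_j$ be the orthogonal projection onto the span of $x^1,\dots,x^j$. We take $p_j=R_jg_{\omega|j}$, which ensures the first condition. Put

$$\tilde p_j=\sqrt{\frac n{4k}}\,p_j,\qquad M_j=\sum_{i\le j}\tilde p_i\tilde p_i^\top,\qquad\Phi_j=k+\operatorname{tr}(\exp M_j-I).$$

By Lemma 5.1(i), the average of $\tilde p_j\cdot(\exp M_{j-1})\tilde p_j$ over the $n$ possible letters is

$$\frac1{4k}\operatorname{tr}\bigl(R_j(\exp M_{j-1})R_j\bigr)\le\frac{\Phi_{j-1}}{4k}.$$

Choose a letter whose value is at most this average.

If $\Phi_{j-1}\le2k$, then $|\tilde p_j|^2\le1/2$, and so $\exp(\tilde p_j\tilde p_j^\top)\preceq I+2\tilde p_j\tilde p_j^\top$. The Golden–Thompson inequality $\operatorname{tr}\exp(X+Y)\le\operatorname{tr}(\exp X\exp Y)$ now gives

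$$\Phi_j\le\Bigl(1+\frac1{2k}\Bigr)\Phi_{j-1}.$$

As $\Phi_0=k$, induction shows that $\Phi_j<2k$ for all $j\le k$. The largest eigenvalue of $M_k$ is therefore at most $\log(k+1)\le\log n$. This is the second condition. □

Let $\Xi$ be the matrix with rows $\xi_1,\dots,\xi_k$. For $0\le d\le k$, let $\sigma_d\in R^k$ consist of $d$ ones followed by zeros. Let $\Sigma$ be the convex hull of the $\sigma_d$.

**Lemma 5.3.** There is a point $z^*\in C$ with $\Xi z^*=\sigma_k$. For every $h\in K$,

$$\Xi h=\sigma-\sigma'+\eta\quad\text{with }\sigma,\sigma'\in\Sigma,\ |\eta|\le18r. \tag{5.3}$$

*Proof.* By Lemma 5.1(ii) and (5.2), the $k$ singular values of $\Xi$ lie in $[1/2,2]$. If the longest common prefix of $\omega$ and $\omega'$ has length $d$, the same two facts give

$$|\Xi z_{\omega'}-\sigma_d|\le75\theta\sqrt k+2\theta\sqrt{2k}\le r.$$

For $\omega'=\omega$, the error can be removed by moving $z_\omega$ a distance of at most $2r$. The resulting point $z^*$ lies in $C$.

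Every point of $\Xi(2rD)$ has length at most $8r$. Hence $\Xi C$ lies within distance $9r$ of $\Sigma$, which gives (5.3). □

**Theorem 5.4.** There is an absolute constant $c>0$ with the following property. Let $n\ge3$ and $1\le N\le cn/\log n$, and let $C$ be the polytope (5.1). For every deterministic algorithm with $N$ evaluations there is

(a) a skew $f\in\mathcal S(L)$ for which the output has gap at least $\dfrac{cL}{1+N^2\log n/n}$;

(b) a skew $f\in\mathcal E(\Lambda)$ for which the output has gap at least $\dfrac{c\Lambda}{(1+N^2/n)\log n}$;

(c) a concave quadratic $\varphi$ with $\nabla\varphi\in\mathcal E(\Lambda)$ for which the output falls short of the maximum by at least $\dfrac{c\Lambda}{N(1+N^2\log n/n)}$.

*Proof.* Apply Lemma 5.2 to the queries $x^1,\dots,x^{k-1}$ and the output $x^k$. For $x\in C$ write $y=\Xi x$, and put $y_0=1$ and $y_{k+1}=0$. We use

$$f(x)=\sum_{j=1}^k(y_{j-1}-y_{j+1})\xi_j\ \text{ for (a) and (b)},\qquad\varphi(x)=-\frac12\sum_{j=1}^k(y_{j-1}-y_j)^2\ \text{ for (c)}.$$

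At $x^i$ we have $y_j=0$ for all $j\ge i$. Thus $f(x^i)$ and $\nabla\varphi(x^i)$ are determined by $\xi_1,\dots,\xi_i$. Each query can therefore be answered when it is made, consistently with the final function.

Below we bound the constants of these functions in terms of $n$ and $k$ alone. Multiplication by a number fixed in advance then places each function in the required class.

(a) We have $f(x)=\xi_1+\Xi^\top S\Xi x$, where $S$ is the skew-symmetric matrix with entries $1$ just below and $-1$ just above the diagonal. At the output, $y_k=0$. Hence

$$f(x^k)\cdot z^*=\sum_{j=1}^k(y_{j-1}-y_{j+1})=1+y_1,\qquad f(x^k)\cdot x^k=y_1,$$

and so $G(x^k)\ge1$.

The spectral norm of $S$ is at most 2. For $\sigma\in\Sigma$, the entries of $\sigma$ lie in $[0,1]$ and $S\sigma$ has $\ell_1$-norm at most 3. By (5.3) and skew-symmetry,

$$|\Xi h\cdot S\Xi h'|\le6+12(18r)+2(18r)^2\quad\text{for } h,h'\in K.$$

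The Jacobian is constant, so (1.5) holds with constant $O(1+r^2)$. This proves (a).

(b) For $\zeta\in R^k$ put $\hat\zeta(\tau)=\sum_j\zeta_j\exp(\mathrm ij\tau)$. Define a positive semidefinite matrix $T$ by

$$|\zeta|_T^2=\frac1\pi\int_{-\pi}^{\pi}|\sin\tau|\,|\hat\zeta(\tau)|^2\,d\tau.$$

Parseval's identity gives $|\zeta|_T^2\le2|\zeta|^2$ and

$$\zeta'\cdot S\zeta=\frac{\mathrm i}\pi\int_{-\pi}^\pi\sin\tau\;\hat\zeta(\tau)\,\overline{\hat\zeta'(\tau)}\,d\tau.$$

By the Cauchy–Schwarz inequality, (1.3) holds with $Q=\Xi^\top T\Xi$. Since $|\hat\sigma_d(\tau)|\le\min(k,\pi/|\tau|)$, we have $|\sigma_d|_T^2=O(\log k)$. By (5.3), condition (1.2) holds with constant $O(\log k+r^2)$. Together with $G(x^k)\ge1$ this proves (b).

(c) We have $\varphi(z^*)=0$. At the output the $k$ differences $y_{j-1}-y_j$ sum to 1, so $\varphi(x^k)\le-1/(2k)$.

Let $Q$ be minus the Hessian of $\varphi$, so that (1.3) holds. For $\zeta=\Xi h$ and $\zeta_0=0$ we have $|h|_Q^2=\sum_j(\zeta_{j-1}-\zeta_j)^2$. This form in $\zeta$ is at most 2 on $\Sigma$ and at most $4|\zeta|^2$ everywhere. By (5.3), condition (1.2) holds with constant $O(1+r^2)$. This proves (c). □

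**Corollary 5.5.** For large $n$ the following hold for deterministic algorithms, in the worst case over $n$-dimensional polytopes.

(i) The bounds (1.4) hold.

(ii) For skew functions in $\mathcal E(\Lambda)$ and $\sqrt n\le N\le cn/\log n$, the optimal gap is $O(n\Lambda/N^2)$ and $\Omega(n\Lambda/(N^2\log n))$.

(iii) For each sufficiently small fixed $\varepsilon/L$, the number of evaluations needed for $G\le\varepsilon$ on $\mathcal S(L)$ is $O(n^{2/3})$ and $\Omega(\sqrt{n/\log n})$.

*Proof.* The upper bounds are Theorems 3.2, 3.3, 4.2 and 4.1. For (i), apply Theorem 5.4(b) with $N=\lfloor\sqrt n\rfloor$ and Theorem 5.4(c) with $N=\lfloor\sqrt{n/\log n}\rfloor$. Statement (ii) follows from part (b). Statement (iii) follows from part (a) with $N=\lfloor\sqrt{n/\log n}\rfloor$. □

## 6. REMARKS

The proof of Theorem 5.4 adapts the function to the queries, so it does not cover randomized algorithms. For gradients, the same polytopes show that the price remains a power of $n$.

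**Proposition 6.1.** Let $n$ be large, $N\ge1$ and $512(N+1)^5\le n$. Consider any randomized algorithm with $N$ evaluations on the polytope (5.1). There is a concave $\varphi$ with $\nabla\varphi\in\mathcal E(\Lambda)$ on which its expected error is $\Omega(\Lambda/N)$. Hence the randomized analogue of $\pi_n'$ is $\Omega(n^{1/5})$.

*Proof.* Choose $\omega$ uniformly at random and take all $p_j=0$. Lemma 5.3 still holds. With $\delta=1/(8k)$ put

$$\varphi(x)=-\frac12\sum_{j=1}^k\max(y_{j-1}-y_j-2\delta,\,0)^2.$$

For large $n$ we have $r\le1/8$, so $|x|^2\le4k$ on $C$. The matrix $Q$ from part (c) above gives (1.2) and (1.3) with constant $O(1)$.

Simulate the algorithm, answering the $i$-th query with the gradient of the first $i$ terms of $\varphi$. Then $x^i$ depends on $\omega$ only through $\omega|(i-1)$. By Lemma 5.1(i), the expectation of $(g_{\omega|j}\cdot x^i)^2$ is at most $4k/n$ for $j\ge i$. So with probability at least $1-256k^5/n\ge1/2$, all these inner products are at most $\delta$ in absolute value.

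In that event the simulated answers are the true ones, and $|y_k|\le\delta$ at the output. The numbers $y_{j-1}-y_j-2\delta$ then sum to at least $1/2$. Hence $\varphi(x^k)\le-1/(8k)$, whereas $\varphi(z^*)=0$. Some $\omega$ therefore has expected error at least $1/(16k)$. □

The bounds (1.4) concern the best coefficient that is valid for all $N$. Their lower bounds are attained near $N=\sqrt n$. For much larger $N$, we have determined the optimal error up to logarithms only for skew functions. The exact exponent for randomized algorithms and the exact exponent in Corollary 5.5(iii) remain open.

Finally, we claim no bound on arithmetic work or pivot steps. The least ellipsoid containing $K$, the update (2.3) and the affine subproblems of Theorem 4.1 may be expensive to compute. The lower bounds use specially constructed polytopes, whose numbers of vertices and facets we do not bound by a polynomial in $n$.
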